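# Data pruning and model size: exact limits of the No-Free-Lunch theorem for score-based algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based pruning ranks the training examples and keeps a fraction $r$ of them. Ayed and Hayou (2023) proved that if the score depends on noisy labels, then at some level $r$ every sufficiently wide network suffers an excess risk that does not vanish with the sample size. They left the required width unquantified. We determine the smallest width from which this conclusion holds for all such scores. For tanh networks with one hidden layer it is $k+1$, where $k$ is the width needed to represent the Bayes predictor, and it is infinite if no width suffices. At any depth, it is $k+1$ for almost every teacher of width $k$. For a generic distribution it is infinite at every depth. In fact, every analytic architecture generically admits a continuous score that depends on the labels at every level and still leads to the exact risk minimizer at every level. We also construct a single score that outperforms random pruning at every level with width $k$, and fails at every level with width $k+1$.

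## 1 Introduction

Many data pruning methods assign a score to each example, keep the best-ranked fraction $r$, and train on that subset without weights. They are called score-based pruning algorithms (SBPA). Popular scores, such as the gradient norm of Paul et al. (2021), use the label as well as the input. When labels are noisy, such a score changes the conditional distribution that the model is meant to learn.

Ayed and Hayou (2023), cited below as [AH], turned this observation into a No-Free-Lunch theorem. They call an algorithm *valid* if, at every level $r$, the excess risk vanishes as the sample grows. Their Theorem 2 and Corollary 3 say that each label-dependent score is non-valid on all networks beyond some width.

### 1.1 Connection to model size

That width comes from universal approximation, and it depends on the score. The authors point out that it might be unrealistically large, and they expect explicit bounds to require strong restrictions on the architecture, the score and the distribution [AH, Section 7.2].

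In practice the model is usually chosen before the score. We therefore ask: **for a given distribution, how large must the model be for every label-dependent score to fail?**

The answer does not depend on whether the model can approximate the pruned distribution. One neuron that the Bayes predictor leaves unused detects every label-dependent distortion. When no neuron is spare, we construct scores that remove all label noise from the retained data and leave the global minimizer exactly in place.

### 1.2 Contributions

- We prove the No-Free-Lunch conclusion at width $k+1$ for every tanh or ReLU teacher of width $k$, at any depth, with a bound on the gap that is uniform over all larger widths (Theorem 1).
- For one hidden tanh layer, we show that this is the only case in which the conclusion holds for all scores (Theorem 2).
- For every analytic architecture, we construct valid label-dependent scores on a dense open set of distributions (Theorem 3).
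- We exhibit a score that beats random pruning at width $k$ and is non-valid at width $k+1$ (Theorem 4).

## 2 Learning from pruned data

### 2.1 Setup

We work in the binary classification setting of [AH], with noisy labels. Fix a compact set $\mathcal X\subset\mathbb R^d$ and an absolutely continuous input distribution $\mu_X$ on it. Let $\mathcal D=\mathcal X\times\{0,1\}$. A generating process $\mu$ on $\mathcal D$ is specified by $p(x)=\mathbb P(Y=1\mid X=x)$. We take $p$ in the set $\mathcal P$ of continuous functions $\mathcal X\to(0,1)$, equipped with the supremum norm.

A model predicts $s(f(x))$, where $s(t)=1/(1+e^{-t})$. Its cross-entropy loss and its risk are
$$\ell_f(x,y)=\log(1+e^{f(x)})-yf(x),\qquad \mathcal L(f)=\int\ell_f\,d\mu .$$

A model class is a family $\mathcal F=\{f_w:w\in\mathcal W\}$, where $\mathcal W=[-R,R]^P$ and $f_w(x)$ is jointly continuous. It is compact in $C(\mathcal X)$. We call it *analytic* if $f_w(x)$ is real-analytic on $\mathbb R^d\times\mathbb R^P$. This covers fully connected, convolutional, residual and softmax-attention networks with tanh, softplus or GELU activations. Analytic functions that agree on a set of positive $\mu_X$-measure agree on $\mathbb R^d$, a fact we use freely.

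The class $\mathcal N_{H,K}(R)$ consists of fully connected networks with $H$ hidden layers of $K$ neurons, an affine output, and all weights and biases in $[-R,R]$. For $K=0$ it consists of the constants in $[-R,R]$. The activation is tanh unless stated otherwise.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu_X)$. Distances in $C(\mathcal D)$ use the supremum norm.

### 2.2 Valid and label-splitting scores

A *score* is a continuous function $g:\mathcal D\to\mathbb R$ such that $g(\cdot,0)$ and $g(\cdot,1)$ have Lebesgue-null level sets. These are the adapted scores of [AH].

Given $n$ independent examples, the SBPA keeps the $m=\lfloor rn\rfloor$ with the lowest scores. Let $\hat f_n$ be any minimizer over $\mathcal F$ of their average loss, and put
$$\mathrm{gap}_n=\mathcal L(\hat f_n)-\min_{\mathcal F}\mathcal L .$$
The score is *valid at level $r$* if $\mathrm{gap}_n\to0$ almost surely. All our results hold for every choice of $\hat f_n$.

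The acceptance region is $A_r=\{g\le q_r\}$, where $q_r$ is the $r$-quantile of $g$ under $\mu$. The pruned distribution is $\nu_r=\mu|_{A_r}/r$.

**Definition 1 (Label dependence at a level).** A level $r\in(0,1)$ is *label-dependent* if, with positive $\mu_X$-probability, exactly one of $(x,0)$ and $(x,1)$ lies in $A_r$.

In [AH], a score depends on the labels if $g(x_0,0)\ne g(x_0,1)$ for some $x_0$ in the support of $\mu_X$. This is equivalent to having at least one label-dependent level. To find the level, take $t$ strictly between the two values and set $r=\mu(g\le t)$. Our examples satisfy a much stronger condition.

**Definition 2 (Label-splitting score).** A score is *label-splitting* if every $r\in(0,1)$ is label-dependent and, for $r\le0.3$, almost no input is accepted with both labels.

Throughout the high compression regime $r\le30\%$, such a score makes the retained label a deterministic function of the input.

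## 3 The model size at which scores fail

### 3.1 One spare neuron suffices

Let $\sigma$ be the activation, and set $\sigma_1=\sigma$ and $\sigma_{j+1}(t)=\sigma(R\sigma_j(t))$. Let $\Psi$ be the set of functions $\psi(x)=\sigma_H(u\cdot x+b)$ with $(u,b)\in[-R,R]^{d+1}$ and $|\psi|\le1$ on $\mathcal X$. Each is computed with one neuron per layer. Define
$$\kappa_r=\sup_{\psi\in\Psi}\big|\mathbb E_{\nu_r}[(Y-p(X))\psi(X)]\big| .$$

**Theorem 1.** *Let the activation be tanh or ReLU, and let $p=s(f^\circ)$ almost everywhere, with $f^\circ\in\mathcal N_{H,k}(R)$. Take any score and any $r\in(0,1)$.*

*(i) If $r$ is label-dependent, then $\kappa_r>0$, and on $\mathcal N_{H,K}(R)$ with any $K\ge k+1$,*
$$\liminf_n\mathrm{gap}_n\ \ge\ \frac{r\min(1,R)^2\,\kappa_r^4}{16}\quad a.s.$$

*(ii) If $r$ is not label-dependent and the activation is tanh, then the score is valid at level $r$ on $\mathcal N_{H,K}(R)$ for every $K\ge k$.*

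**Remark 1.** The main-text statement of [AH, Theorem 2] asserts failure at all sufficiently small $r$. That clause does not hold in general. Take uniform inputs on $[0,1]$, $p\equiv1/2$ and $g(x,y)=x+y\max(x-\frac12,0)$. This score depends on the labels, but by (ii) it is valid on every tanh network for all $r\le1/2$. The same argument applies to the squared loss. The version in their appendix asserts failure at some level and is unaffected.

### 3.2 The spare neuron is necessary

For one hidden layer, Theorem 1 has a full converse. We assume nothing about uniqueness of the minimizer, its Hessian, or its position in the parameter box.

**Theorem 2.** *For every $p\in\mathcal P$, $K\ge1$ and $R>0$, exactly one of the following holds on $\mathcal N_{1,K}(R)$.*

*(i) We have $p=s(f^\circ)$ almost everywhere for some $f^\circ\in\mathcal N_{1,K-1}(R)$, and every score is non-valid at each of its label-dependent levels.*

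*(ii) Some label-splitting score is valid at every level.*

### 3.3 General architectures

The second alternative is the typical one, whatever the architecture.

**Theorem 3.** *For every analytic class $\mathcal F$, there is a dense open set of $p\in\mathcal P$ for which some label-splitting score is valid on $\mathcal F$ at every level.*

For realizable problems, both behaviours occur for one and the same score.

**Theorem 4.** *Fix $H,k\ge1$ and $R>0$, and let $P$ be the number of parameters of $\mathcal N_{H,k}(R)$. For Lebesgue-almost every $w^\circ\in[-R,R]^P$, the process with $p=s(f_{w^\circ})$ admits a label-splitting score with the following properties at every $r\in(0,1)$.*

*(i) On $\mathcal N_{H,k}(R)$ it is valid, and $m\cdot\mathrm{gap}_n$ converges in law to a variable of mean strictly less than $P/2$. For random pruning the limit has mean $P/2$.*

*(ii) On $\mathcal N_{H,K}(R)$ it is non-valid for every $K\ge k+1$.*

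### Application: the critical width

Let $K^\star(p,H,R)$ be the least $K_0$ such that every label-dependent score is non-valid on $\mathcal N_{H,K}(R)$ for all $K\ge K_0$. It is the best width in [AH, Corollary 3] that does not depend on the score.

**Corollary 1.**

*(i) For every $p$, we have $K^\star(p,1,R)=k+1$, where $k\in\{0,1,\dots,\infty\}$ is the least width such that $\mathcal N_{1,k}(R)$ contains the logit of $p$, up to null sets.*

*(ii) For every $H$ and almost every teacher in $\mathcal N_{H,k}(R)$, we have $K^\star(p,H,R)=k+1$.*

*(iii) For all $p$ in a dense $G_\delta$ subset of $\mathcal P$, we have $K^\star(p,H,R)=\infty$ for all positive integers $H$ and $R$.*

Part (i) is Theorem 2, and part (ii) combines Theorems 1 and 4. For part (iii), intersect the countably many dense open sets given by Theorem 3.

## 4 Constructing valid scores via derandomization

The scores of Theorems 2–4 come from one construction. We first choose a randomized selection rule that preserves the minimizer, and then imitate it with a deterministic score.

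A *schedule* is a family of acceptance probabilities
$$\pi_r(z)=r+r(1-r)\beta(z),\qquad r\in[0,1],$$
where $\beta$ is measurable, $|\beta|\le1/4$ and $\int\beta\,d\mu=0$. Random pruning corresponds to $\beta=0$.

**Proposition 1 (Exact moment matching).** *For every schedule and every finite-dimensional space $V\subset C(\mathcal D)$, there is a label-splitting score such that*
$$\int_{A_r}v\,d\mu=\int\pi_r\,v\,d\mu\qquad\text{for all }v\in V,\ r\in(0,1).\tag{1}$$
*This score is uniformly distributed on $[0,1]$ under $\mu$. It is Lipschitz if $\mu_X$ has a bounded density.*

The proof tiles the input space by small cubes. As $r$ grows, label 1 is accepted outward from the centre of each cube, and label 0 inward from its faces. A contraction argument adjusts the speeds so that (1) holds exactly.

The losses of a neural network span an infinite-dimensional space, so (1) cannot cover all of them. Uniform approximation alone would give a small gap, but not a zero gap. We need the approximation error to be small relative to the excess risk.

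**Proposition 2 (Validity criterion).** *Let $f^*$ minimize $\mathcal L$ on $\mathcal F$, and let $(\pi_r)$ be a schedule. Let $E:\mathcal F\to[0,\infty)$ be continuous and vanish only at $f^*$. Assume:*

*(a) $\int(\ell_f-\ell_{f^*})\pi_r\,d\mu\ge r(1-r)E(f)$ for all $f$ and $r$.*

*(b) For every $\varepsilon>0$ there is a finite-dimensional $V\subset C(\mathcal D)$ such that $\mathrm{dist}(\ell_f-\ell_{f^*},V)\le\varepsilon E(f)$ for all $f\in\mathcal F$ near $f^*$.*

*Then there is a finite-dimensional $V_0$ such that every score satisfying (1) on $V_0$ is valid at every level.*

The main work is to verify (b). For Theorems 2 and 4 we use the Łojasiewicz inequality, which handles singular minimizers. For Theorem 3 we show that the risk generically grows quadratically along a smooth piece of $\mathcal F$ and linearly away from it.

## 5 Related work

### 5.1 Theory of data selection

The closest work is [AH], which supplies the framework and the question. Sorscher et al. (2022) study pruning in the perceptron, and Dohmatob et al. (2025) study curation in high-dimensional linear models. Kolossov et al. (2023) analyse selection rules that do not see the labels, and their low-dimensional asymptotics assume that selection preserves the minimizer. The gain in Theorem 4 comes from favouring inputs of high leverage, an idea from optimal design that they also examine.

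Fithian and Hastie (2014) obtain consistency under label-dependent random sampling for logistic regression, using a pilot estimate and an offset correction. Hanneke et al. (2025) and Borodow (2026) study the best subsets for problems such as mean estimation and least squares. Inane et al. (2026) show that good subsets can be statistically hard to find, and Bai and Zhi (2026) quantify the coverage lost by ranking with a fixed score. We know of no earlier determination of the critical width, and no earlier construction of label-dependent scores that are exactly valid at all levels for neural networks.

### 5.2 Mathematical tools

That one added neuron detects any nonzero residual follows from the discriminatory property of Cybenko (1989). It also underlies the specification tests of Stinchcombe and White (1998). Theorem 1 applies this idea to the pruned distribution.

Replacing a randomized rule by a deterministic one with the same finitely many moments goes back to Lyapunov's convexity theorem and to Dvoretzky et al. (1951). Proposition 1 does this for a continuum of nested sets, with a continuous score.

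The growth estimate behind Theorem 3 is modelled on the generic active manifolds of Drusvyatskiy et al. (2016). The Noetherian argument in Lemma 4 is familiar from work on analytic families (Françoise and Yomdin, 1997) and singular models (Watanabe, 2009). We prove the versions that we need.

## 6 Discussion and Limitations

### 6.1 Oracle scores

Our scores depend on $\mu$ and on $\mathcal F$, and we give no bound on the number of cubes. They show what an impossibility theorem can assert, and are not proposed as practical methods. Theorem 4 improves the constant in the $1/m$ law and leaves its exponent unchanged.

### 6.2 Size of the gap

The bound in Theorem 1 must depend on the score. In Theorem 4, fix $K>k$ and add to $V$ an $\varepsilon$-net of the losses of $\mathcal N_{H,K}(R)$. Then (1) holds up to an error $2\varepsilon r$ for each of these losses. The schedule used there ignores the label and satisfies $\pi_r\ge3r/4$. Hence $\limsup_n\mathrm{gap}_n\le16\varepsilon/3$ at every level, although the gap stays bounded away from zero.

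### 6.3 Other networks

For ReLU networks we prove only the upper bound $k+1$ on the critical width. For deep tanh networks we treat almost every teacher and generic distributions. A classification of all distributions at depth two or more remains open.

## References

- Ayed, F. and Hayou, S. (2023). Data pruning and neural scaling laws: fundamental limitations of score-based algorithms. *TMLR*. arXiv:2302.06960.
- Bai, Y. and Zhi, W. (2026). When does data value reduce to class balance? A coverage view of per-point data valuation. arXiv:2610.34801.
- Borodow, E. (2026). The value of labels in data selection for least squares. arXiv:2611.28169.
- Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2.
- Dohmatob, E., Pezeshki, M. and Askari-Hemmat, R. (2025). Why less is more (sometimes): a theory of data curation. arXiv:2511.03492.
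- Drusvyatskiy, D., Ioffe, A. and Lewis, A. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26.
- Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific J. Math.* 1.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10.
- Fithian, W. and Hastie, T. (2014). Local case-control sampling. *Ann. Statist.* 42.
- Françoise, J.-P. and Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* 146.
- Hanneke, S., Moran, S., Shlimovich, A. and Yehudayoff, A. (2025). Data selection for ERMs. *COLT*.
- Inane, A. M., Haghifam, M., Dziugaite, G. K. and Mitliagkas, I. (2026). Towards faithful data selection: statistical limits and scalable algorithms. arXiv:2610.30442.
- Kolossov, G., Montanari, A. and Tandon, P. (2023). Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.
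- Leshno, M., Lin, V., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.
- Łojasiewicz, S. (1959). Sur le problème de la division. *Studia Math.* 18.
- Paul, M., Ganguli, S. and Dziugaite, G. K. (2021). Deep learning on a data diet. *NeurIPS*.
- Ruiz, J. M. (1993). *The Basic Theory of Power Series*. Vieweg.
- Sorscher, B., Geirhos, R., Shekhar, S., Ganguli, S. and Morcos, A. (2022). Beyond neural scaling laws. *NeurIPS*.
- Stinchcombe, M. and White, H. (1998). Consistent specification testing with nuisance parameters present only under the alternative. *Econometric Theory* 14.
- Sussmann, H. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
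- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

## A Proofs

The external results (T1)–(T6) are stated in Appendix B.

### A.1 Preliminaries

For $f,f^*\in\mathcal F$, let $\mathrm{KL}(f^*,f)(x)$ be the mean of $(\ell_f-\ell_{f^*})(x,Y)$ when $Y$ is Bernoulli with parameter $s(f^*(x))$. Since $\mathcal F$ is uniformly bounded and $s'>0$, Taylor's formula gives a constant $c>0$ such that
$$\mathrm{KL}(f^*,f)\ge c\,(f-f^*)^2\quad\text{on }\mathcal X.\tag{2}$$

The following lemma is a form of [AH, Propositions 2 and 3].

**Lemma 1.** *Almost surely, every limit point of $(\hat f_n)$ minimizes $\int\ell_f\,d\nu_r$ over $\mathcal F$.*

**Proof.** The retained examples and the examples lying in $A_r$ form nested sets, both of size $rn+o(n)$. The losses form a compact subset of $C(\mathcal D)$. By the law of large numbers on finite nets, the retained average loss converges to $\int\ell_f\,d\nu_r$ uniformly in $f$. ∎

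**Lemma 2.** *If $h$ is bounded and $\langle h,\psi\rangle=0$ for all $\psi\in\Psi$, then $h=0$ $\mu_X$-almost everywhere.*

**Proof.** For ReLU, every function $\max(u\cdot x+b,0)$ is a multiple of an element of $\Psi$, so (T1) applies.

For tanh, $\sigma_H$ is analytic, bounded and nonconstant. Hence none of its derivatives vanishes identically on $(-R,R)$. Differentiating in $u$ at $u=0$ gives $\sigma_H^{(|\alpha|)}(b)\langle h,x^\alpha\rangle=0$ for every multi-index $\alpha$ and every $|b|<R$. So $h$ is orthogonal to all polynomials. ∎

### A.2 Proof of Theorem 1

(i) Averaging over the label gives
$$\mathbb E_{\nu_r}[(Y-p)\psi]=\frac1r\int p(1-p)\big(\mathbf 1_{A_r}(x,1)-\mathbf 1_{A_r}(x,0)\big)\psi\,d\mu_X .$$
By Lemma 2, $\kappa_r>0$.

Put $R_1=\min(1,R)$. For $\psi\in\Psi$, let $\kappa=\mathbb E_{\nu_r}[(Y-p)\psi]$ and $a=R_1\kappa$. Then $f^\circ+a\psi\in\mathcal N_{H,K}(R)$. Since $s'\le1/4$,
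$$\int(\ell_{f^\circ}-\ell_{f^\circ+a\psi})\,d\nu_r\ge a\kappa-a^2/8\ge R_1\kappa^2/2 .$$

Let $f$ minimize the $\nu_r$-risk, and set $\Lambda=\exp(\ell_{f^\circ}-\ell_f)$. The last display gives $\int\log\Lambda\,d\nu_r\ge R_1\kappa_r^2/2$. Also $\int\Lambda\,d\mu=1$, because $\Lambda$ is a likelihood ratio. The inequality $\log\Lambda\le2(\sqrt\Lambda-1)$ yields
$$\mathcal L(f)-\mathcal L(f^\circ)=-\int\log\Lambda\,d\mu\ge\int(\sqrt\Lambda-1)^2d\mu .$$
The same inequality, Cauchy–Schwarz and $\nu_r\le\mu/r$ yield
$$\frac{R_1\kappa_r^2}{2}\le2\Big(\frac1r\int(\sqrt\Lambda-1)^2d\mu\Big)^{1/2}.$$
Combine these two bounds and apply Lemma 1.

(ii) Up to null sets, $A_r=\mathcal X_r\times\{0,1\}$ with $\mu_X(\mathcal X_r)=r$. By (2), every minimizer of the $\nu_r$-risk agrees with $f^\circ$ almost everywhere on $\mathcal X_r$. By analyticity it equals $f^\circ$, and Lemma 1 concludes. ∎

### A.3 Proof of Proposition 1

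**Step 1: cells.** Add the constants to $V$. Choose $\phi=(\phi_1,\dots,\phi_N)$ in $V$ forming an $L^2(\mu)$-orthonormal basis of $V$ modulo null functions. Put $M=\sup_{\mathcal D}|\phi|$ and $\omega=1/(20M)$.

Tile $\mathbb R^d$ by a grid of closed cubes $Q$, and call the sets $C=(Q\cap\mathcal X)\times\{y\}$ cells. Finitely many are nonempty, and their overlaps are null. Take the grid fine enough that, on each cell,

- $\phi$ oscillates by at most $\omega$, and
- $p$ and $1-p$ each vary by a factor of at most $1.1$.

Let $t(x)$ be the sup-norm distance from $x$ to the centre of its cube, scaled to equal 1 on the faces. Set $\tau(x,1)=t(x)$ and $\tau(x,0)=1-t(x)$.

In Steps 1 and 2 we consider only cells of positive mass. The distribution function $G_C$ of $\tau$ under $\mu(\cdot\mid C)$ is continuous, with $G_C(0)=0$ and $G_C(1)=1$. So $G_C(\tau)$ is uniform under $\mu(\cdot\mid C)$. Let $\phi_C$ be any value of $\phi$ on $C$, and let $\beta_C$ be the $\mu$-average of $\beta$ on $C$. Define
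$$\Phi_C(a)=\int_{C\cap\{G_C(\tau)\le a\}}\phi\,d\mu,\qquad a\in[0,1].$$
Extend $\Phi_C$ continuously to $\mathbb R$ with derivative $\mu(C)\phi_C$ outside $[0,1]$. For all real $a,a'$,
$$|\Phi_C(a)-\Phi_C(a')-(a-a')\mu(C)\phi_C|\le\omega\,\mu(C)\,|a-a'|.\tag{3}$$

**Step 2: accepted fractions.** For $\xi\in\mathbb R^N$, put
$$\alpha_C(r,\xi)=r+r(1-r)\beta_C+\xi\cdot\phi_C,\qquad T(r,\xi)=\sum_C\Phi_C(\alpha_C(r,\xi))-\int\pi_r\phi\,d\mu .$$
The matrix $\sum_C\mu(C)\phi_C\phi_C^\top$ is within $2M\omega$ of the identity in operator norm. With (3), this gives
$$|T(r,\xi)-T(r,\xi')-(\xi-\xi')|\le3M\omega|\xi-\xi'|\le\tfrac12|\xi-\xi'| .$$
Hence $\xi\mapsto\xi-T(r,\xi)$ is a contraction, and $T(r,\cdot)$ has a unique zero $\xi(r)$. Since $T(0,0)=T(1,0)=0$, we have $\xi(0)=\xi(1)=0$.

Next, $|\pi_r-\pi_{r'}|\le\frac54|r-r'|$, and $\alpha_C(r,\xi)-\alpha_C(r',\xi)$ is the average of $\pi_r-\pi_{r'}$ on $C$. By (3),
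$$|T(r,\xi)-T(r',\xi)|\le\tfrac54\omega|r-r'|+\Big|\sum_C\int_C(\pi_r-\pi_{r'})(\phi_C-\phi)\,d\mu\Big|\le\tfrac52\omega|r-r'| .$$
So $\xi(\cdot)$ is $5\omega$-Lipschitz. As $5\omega M=1/4$, all difference quotients of $\alpha_C(r):=\alpha_C(r,\xi(r))$ lie in $[\frac12,\frac32]$. Thus $\alpha_C$ is an increasing homeomorphism of $[0,1]$, and $\alpha_C(r)\le3r/2$.

**Step 3: the score.** On a cell of positive mass set $g=h_C(\tau)$, where $h_C=\alpha_C^{-1}\circ G_C$. On the other cubes set $g=\tau$. Every formula gives $g(x,y)=y$ on the faces, so $g$ is continuous.

The equation $T(r,\xi(r))=0$ says that $\int_{\{g\le r\}}\phi\,d\mu=\int\pi_r\phi\,d\mu$. Since $V$ contains the constants, $\mu(g\le r)=r$. Therefore $A_r=\{g\le r\}$ and (1) holds.

It remains to make the level sets Lebesgue-null. Let $O_C\subset(0,1)$ be the union of the open intervals on which $G_C$ is constant. Add $\mathrm{dist}(\cdot,[0,1]\setminus O_C)$ to $h_C$. This preserves continuity and the endpoint values, and changes $g$ only on a $\mu$-null set. Each level set of $h_C$ is now countable, so each level set of $g$ is Lebesgue-null. If $\mu_X$ has a bounded density, each $G_C$ is Lipschitz, and so is $g$.

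**Step 4: label splitting.** Fix a cube $Q$ of positive mass and $r\in(0,1)$. Up to null sets, label 1 is accepted on a set $\{t\le a_1\}$ and label 0 on a set $\{t\ge a_0\}$. Both sets have $\mu_X(\cdot\mid Q)$-measure strictly between 0 and 1.

If $a_1<a_0$, only label 1 is accepted on $\{t\le a_1\}$. Otherwise, only label 0 is accepted on $\{t>a_1\}$. In both cases $r$ is label-dependent.

For $r\le0.3$, each of the two sets has conditional measure at most $1.1\times0.45<1/2$. They cannot cover the cube, so $a_1<a_0$ and they are disjoint. ∎

### A.4 Proof of Proposition 2

Apply (b) with $\varepsilon=1/8$. Outside the resulting open neighbourhood of $f^*$, we have $E\ge e_0$ for some $e_0>0$. Let $V_0$ be spanned by $V$ and a finite $(e_0/8)$-net of $\{\ell_f-\ell_{f^*}:f\in\mathcal F\}$. Then $\mathrm{dist}(\ell_f-\ell_{f^*},V_0)\le E(f)/8$ for all $f\in\mathcal F$.

Both $\mathbf 1_{A_r}$ and $\pi_r$ take values in $[0,1]$ and have mean $r$. Hence
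$$\int|\mathbf 1_{A_r}-\pi_r|\,d\mu\le2\min(r,1-r)\le4r(1-r).$$
Using (1) and (a), we get
$$\int_{A_r}(\ell_f-\ell_{f^*})\,d\mu\ \ge\ r(1-r)E(f)-4r(1-r)\frac{E(f)}8\ =\ \frac{r(1-r)}2E(f).$$
So $f^*$ is the unique minimizer of the $\nu_r$-risk for every $r\in(0,1)$, and Lemma 1 gives validity. At $r=1$ nothing is pruned. ∎

### A.5 Proof of Theorem 2

**Lemma 3.** *Let $\mathcal F$ be analytic, let $f^*\in\mathcal F$, and put $Z=\{w\in\mathcal W:f_w=f^*\}$. Suppose that, for every $N$, the functions $\partial_w^\alpha f_w$ with $w\in Z$ and $|\alpha|\le N$ span a finite-dimensional space. Then (b) holds with $E(f)=c\|f-f^*\|^2$, for any $c>0$.*

**Proof.** Apply (T2) on $[-\pi/2,\pi/2]^P$ to the analytic function $\theta\mapsto\|f_{R\sin\theta}-f^*\|^2$, where the sine acts coordinatewise. The map $\theta\mapsto R\sin\theta$ is Lipschitz and sends the zero set of this function into $Z$. So there are $c_1>0$ and $N\ge1$ such that
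$$\|f_w-f^*\|^2\ge c_1\,\mathrm{dist}(w,Z)^N\qquad\text{for all }w\in\mathcal W .$$

Consider a $w$-derivative of $\ell_{f_w}$ of order between 1 and $N$, at a point of $Z$. By the chain rule, it is a polynomial of bounded degree in the derivatives of $f_w$ of order at most $N$ and in the fixed functions $y$ and $s^{(j)}(f^*)$, $j<N$. These derivatives therefore span a finite-dimensional space $V$. Taylor expansion at the point of $Z$ nearest to $w$ gives
$$\mathrm{dist}(\ell_{f_w}-\ell_{f^*},V)\le C\,\mathrm{dist}(w,Z)^{N+1}\le C'\|f_w-f^*\|^{2+2/N}.$$
This implies (b). ∎

We now prove the theorem. If $p=s(f^\circ)$ with $f^\circ\in\mathcal N_{1,K-1}(R)$, Theorem 1 gives (i) and excludes (ii). Assume that no such $f^\circ$ exists, and let $f^*$ be any minimizer of $\mathcal L$ on $\mathcal N_{1,K}(R)$.

**Step 1: $f^*$ has no spare neuron.** Suppose that $f^*\in\mathcal N_{1,K-1}(R)$. Then $f^*+a\psi\in\mathcal N_{1,K}(R)$ for all $\psi\in\Psi$ and $|a|\le R$. Differentiating the risk at $a=0$ gives $\langle s(f^*)-p,\psi\rangle=0$. By Lemma 2, $p=s(f^*)$ almost everywhere, contrary to our assumption.

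**Step 2: Lemma 3 applies.** Write
$$f_w(x)=a_0+\sum_{j=1}^Ka_j\tanh(u_j\cdot x+b_j).$$
Fix one $w^*\in Z$, and let $S$ be the finite set of pairs $\pm(u_j^*,b_j^*)$.

Take any $w\in Z$, and apply (T3) to the identity $f_w-f_{w^*}=0$, grouping neurons that agree up to sign. The terms of $f_w$ with $u_j\ne0$ and $(u_j,b_j)\notin S$ must sum to zero. If there were any such terms, deleting them would contradict Step 1. So every neuron of $w$ has $u_j=0$ or $(u_j,b_j)\in S$.

Consequently, all derivatives of $f_w$ of order at most $N$ at points of $Z$ lie in the span of
$$x^\alpha\quad\text{and}\quad x^\alpha\tanh^{(i)}(u\cdot x+b),\qquad|\alpha|\le N,\ i\le N,\ (u,b)\in S .$$

**Step 3: a schedule with quadratic growth.** The risk itself may be degenerate at $f^*$, so we favour labels distributed as $f^*$ predicts. Define
$$\chi(x,1)=\frac{s(f^*(x))}{p(x)},\qquad\chi(x,0)=\frac{1-s(f^*(x))}{1-p(x)} .$$
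This function is bounded and has $\mu$-mean 1. Take $\beta=\delta(\chi-1)$, with $\delta\in(0,1)$ small enough that $|\beta|\le1/4$. Then
$$\int(\ell_f-\ell_{f^*})\pi_r\,d\mu=\big(r-\delta r(1-r)\big)\big(\mathcal L(f)-\mathcal L(f^*)\big)+\delta r(1-r)\int\mathrm{KL}(f^*,f)\,d\mu_X .$$
The first term is nonnegative. By (2), condition (a) holds with $E(f)=c\delta\|f-f^*\|^2$, and Lemma 3 gives (b). Propositions 1 and 2 now give (ii). ∎

### A.6 Proof of Theorem 3

We first establish two properties of an analytic class $\mathcal F$.

**Lemma 4.** *The set $\mathcal S=\{(f-f')/\|f-f'\|:f,f'\in\mathcal F,\ f\ne f'\}$ is relatively compact in $C(\mathcal X)$.*

**Proof.** For $v=(w,w')$, put $G(x,v)=f_w(x)-f_{w'}(x)$. Take a sequence $v_n\in\mathcal W^2$ with $G(\cdot,v_n)\ne0$. We may assume that $v_n\to v_0$.

Let $(\mathcal O,\mathfrak n)$ be the local ring of analytic germs at $v_0$. Let $I$ be the ideal generated by the germs $G(x,\cdot)$, $x\in\mathbb R^d$. By (T4), finitely many of them generate $I$, say $G(x_1,\cdot),\dots,G(x_J,\cdot)$.

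Fix $x_0\in\mathbb R^d$, and let $(\mathcal O',\mathfrak m)$ be the local ring at $(x_0,v_0)$. For each $i$, the image of $G(x,\cdot)$ in the finite-dimensional space $\mathcal O/\mathfrak n^i$ depends smoothly on $x$ and stays in the subspace $(I+\mathfrak n^i)/\mathfrak n^i$. So its $x$-derivatives lie in that subspace too. Expanding $G$ in $x-x_0$ up to order $i-1$ shows that $G\in I\mathcal O'+\mathfrak m^i$. By (T4), $G\in I\mathcal O'$. Thus, near $(x_0,v_0)$,
$$G(x,v)=\sum_{j=1}^JG(x_j,v)\,h_j(x,v)$$
for some analytic functions $h_j$.

It follows that $c_n=\max_j|G(x_j,v_n)|$ is positive for large $n$, since otherwise $G(\cdot,v_n)$ would vanish on an open set. Along a subsequence, $G(x_j,v_n)/c_n\to a_j$, with $\max_j|a_j|=1$. The last display, used at every $x_0$, shows that $G(\cdot,v_n)/c_n$ converges locally uniformly to an analytic function $h$. Since $h(x_j)=a_j$, this function is nonzero, and so $\|h\|>0$. The normalized differences therefore converge in $C(\mathcal X)$ to $h/\|h\|$. ∎

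Call $F:U\to\mathcal F$ a *chart* if $U$ is open in some $\mathbb R^\iota$ with $\iota\ge0$, the map $F$ is injective and smooth into $C(\mathcal X)$, and its partial derivatives at each point are linearly independent in $L^2(\mu_X)$.

**Lemma 5.** *$\mathcal F$ is a countable union of sets $F_j(B_j)$, where $F_j:U_j\to\mathcal F$ is a chart and $B_j\subset U_j$ is compact.*

**Proof.** We show by induction on dimension that $\{f_w:w\in\mathcal M\}$ has such a cover for every analytic submanifold $\mathcal M\subset\mathcal W$. This suffices, because the open faces of $\mathcal W$ partition it. We may assume that $\mathcal M$ is a connected coordinate patch.

Let $\iota$ be the maximal rank of the differential of $w\mapsto f_w$ on $\mathcal M$. If $\iota=0$, the image is a point. Otherwise, there are points $x_1,\dots,x_\iota$ such that some $\iota\times\iota$ minor $a(w)$ of the Jacobian of $\mathrm{ev}(w)=(f_w(x_j))_j$ is not identically zero.

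Where $a\ne0$, the map $\mathrm{ev}$ is a submersion. By maximality of $\iota$, its differential has the same kernel as that of $w\mapsto f_w$. Hence there are local coordinates $(\theta,\eta)$, with $\theta=\mathrm{ev}(w)$, in which $f_w=F(\theta)$. Since $F(\theta)(x_j)=\theta_j$ and the derivatives of $F$ are analytic in $x$, the map $F$ is a chart. Countably many compact pieces of such charts cover the image of $\{a\ne0\}$.

The analytic function $a$ vanishes to finite order at each of its zeros. So $\{a=0\}$ is covered by the countably many hypersurfaces $\{\partial^\alpha a=0,\ \nabla\partial^\alpha a\ne0\}$. The induction hypothesis applies to them. ∎

We now prove the theorem. The risk under $p$ is
$$\mathcal L_p(f)=\int\log(1+e^f)\,d\mu_X-\langle p,f\rangle .$$
It suffices to show that every nonempty open set $O_0\subset\mathcal P$ contains a ball on which the conclusion holds.

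**Step 1: localizing the minimizer.** Let $\mathcal P_j$ be the set of $p$ for which $\mathcal L_p$ has a global minimizer in $F_j(B_j)$. These sets are closed and cover $\mathcal P$, which is open in a Banach space. By Baire's theorem, some $\mathcal P_j\cap O_0$ contains a nonempty open set $O_1$. We drop the index $j$.

Take $p_0\in O_1$, with a minimizer $f^\dagger=F(\theta^\dagger)$, $\theta^\dagger\in B$. For small $t>0$, the function $p_1=(1-t)p_0+t\,s(f^\dagger)$ lies in $O_1$. By (2),
$$\mathcal L_{p_1}(f)-\mathcal L_{p_1}(f^\dagger)\ge tc\,\|f-f^\dagger\|^2\qquad\text{for all }f\in\mathcal F .$$
Write $h_q=\mathcal L_q\circ F$. At $\theta^\dagger$, the function $h_{p_1}$ has zero gradient and positive definite Hessian. Moreover, all minimizers of $\mathcal L_q$ tend to $f^\dagger$ as $q\to p_1$.

We can therefore choose an open ball $U_0$ around $\theta^\dagger$ with $\overline{U_0}\subset U$, and constants $\gamma,\delta>0$, such that $\|q-p_1\|_\infty\le3\delta$ implies the following:

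- $q\in O_1$;
- $\nabla^2h_q\succeq2\gamma\,\mathrm{Id}$ on $U_0$;
- no minimizer of $\mathcal L_q$ lies in the compact set $F(B\setminus U_0)$.

For such $q$, some global minimizer lies in $F(U_0)$, and its parameter is a critical point of $h_q$. Strong convexity then gives:

$(*)$ *The function $h_q$ has exactly one critical point $\theta_q$ in $U_0$, and $F(\theta_q)$ minimizes $\mathcal L_q$ over all of $\mathcal F$.*

**Step 2: linear growth away from the chart.** Let $\|p-p_1\|_\infty\le\rho$, and let $f\in\mathcal F$ satisfy $\|f-f^\dagger\|\le\rho$, where $\rho\le\delta$ will be small. Let $\theta$ minimize $\|f-F(\theta)\|$ over $\overline{U_0}$, and put $e=f-F(\theta)$.

Since $\|F(\theta)-f^\dagger\|\le2\rho$, we have $\theta\to\theta^\dagger$ uniformly as $\rho\to0$. For small $\rho$, therefore, $\theta\in U_0$ and $e$ is orthogonal to every $\partial_iF(\theta)$.

Let $\zeta$ be the element of the span of the $\partial_iF(\theta)$ such that $\langle\zeta,\partial_iF(\theta)\rangle=\partial_ih_p(\theta)$ for all $i$. Since $\nabla h_{p_1}(\theta^\dagger)=0$, we have $\|\zeta\|_\infty\le\delta$ for small $\rho$. Fix such a $\rho$, and define
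$$q=p+\zeta+\delta\,e/\|e\|_\infty ,$$
omitting the last term if $e=0$. Then $\|q-p_1\|_\infty\le3\delta$ and $\nabla h_q(\theta)=0$. By $(*)$, $\mathcal L_q(f)\ge\mathcal L_q(F(\theta))$. Equivalently,
$$\mathcal L_p(f)-h_p(\theta)\ge\langle q-p,e\rangle\ge\frac{\delta}{C_0}\|e\|,$$
where $C_0=\sup_{u\in\mathcal S}\|u\|_\infty$ is finite by Lemma 4. With strong convexity, we obtain
$$E(f):=\mathcal L_p(f)-\min_{\mathcal F}\mathcal L_p\ \ge\ \frac\delta{C_0}\|e\|+\gamma|\theta-\theta_p|^2 .\tag{4}$$

**Step 3: the criterion.** Restrict $p$ to a smaller ball around $p_1$, on which all minimizers of $\mathcal L_p$ are within $\rho/2$ of $f^\dagger$. By (4), $f^*=F(\theta_p)$ is the unique minimizer, and (4) holds in a neighbourhood of it. Condition (a) holds with $\beta=0$.

For (b), write
$$\ell_f-\ell_{f^*}=e\cdot\Big(\int_0^1s(F(\theta)+te)\,dt-y\Big)+\big(\ell_{F(\theta)}-\ell_{F(\theta_p)}\big).$$
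By Lemma 4 and compactness of $\mathcal F$, the first term is $\|e\|$ times an element of a fixed relatively compact subset of $C(\mathcal D)$. For any $\varepsilon'>0$, it is therefore within $\varepsilon'\|e\|$ of the span of a finite $\varepsilon'$-net of that subset.

The second term is within $C|\theta-\theta_p|^3$ of the span of the first and second derivatives of $\theta\mapsto\ell_{F(\theta)}$ at $\theta_p$. By (4), the total error is at most
$$\frac{C_0\varepsilon'}{\delta}E(f)+C\gamma^{-3/2}E(f)^{3/2}.$$
This gives (b), and Propositions 1 and 2 complete the proof. ∎

### A.7 Proof of Theorem 4

Write $f^\circ=f_{w^\circ}$ and $J(x)=\nabla_wf_{w^\circ}(x)$.

**Step 1: almost every teacher is identifiable.** Let $\mathcal E$ be the null set in (T5). Suppose that the differential of $w\mapsto f_w$ had maximal rank less than $P$. As in Lemma 5, there would be local coordinates $(\theta,\eta)$ with $\dim\eta\ge1$ in which $f_w$ depends only on $\theta$. By Fubini's theorem, infinitely many parameters outside $\mathcal E$ would give the same function, contradicting (T5).

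Hence there are $P$ inputs whose evaluation map $\mathrm{ev}:\mathbb R^P\to\mathbb R^P$ has a Jacobian determinant that is not identically zero. This determinant is analytic, so $\mathrm{ev}$ is a local diffeomorphism outside a null set. The set $\mathrm{ev}(\mathcal E)$ is null, and therefore so is $\mathrm{ev}^{-1}(\mathrm{ev}(\mathcal E))$.

It follows that almost every $w^\circ$ has three properties. It is interior to $\mathcal W$, the components of $J$ are linearly independent, and $\{w:f_w=f^\circ\}$ is the finite orbit of $w^\circ$ under the symmetries in (T5).

**Step 2: the leverage is not constant.** For such $w^\circ$, define
$$\Sigma=\int s'(f^\circ)JJ^\top d\mu_X\succ0,\qquad\lambda=s'(f^\circ)\,J^\top\Sigma^{-1}J .$$
Then $\int\lambda\,d\mu_X=P$.

The function $f^\circ$ is nonconstant. Indeed, the constant 1 and the neurons of the last hidden layer are components of $J$. If $f^\circ$ were constant, their independence would force the output weights to vanish, and the hidden-layer components of $J$ would then vanish too.

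Let $\mathcal Q$ be the span of the products $J_iJ_j$. It contains 1. Since $1/s'(t)=2+2\cosh t$, a constant $\lambda$ would imply $\cosh f^\circ\in\mathcal Q$.

Multiplying the output weights and the output bias by $a>0$ replaces $f^\circ$ by $af^\circ$ and leaves $\mathcal Q$ unchanged. The functions $\cosh(af^\circ)$, $a>0$, are linearly independent, because the range of $f^\circ$ on $\mathbb R^d$ contains an interval. So only finitely many $a$ give a constant leverage. By Fubini's theorem in polar coordinates for the output layer, $\mathrm{Var}(\lambda)>0$ for almost every $w^\circ$.

**Step 3: the score.** Take $\beta(x,y)=\delta(\lambda(x)-P)$ with $\delta>0$ small. The schedule does not depend on $y$, and $\pi_r\ge3r/4$. By (2), condition (a) holds with $f^*=f^\circ$ and $E(f)=\frac34c\|f-f^\circ\|^2$. By Step 1, the set $Z$ of Lemma 3 is finite, so (b) holds.

Write $\nabla\ell$ and $\nabla^2\ell$ for the parameter derivatives of the loss at $w^\circ$. Apply Proposition 1 to the span of $V_0$ and the entries of $\nabla\ell$, $\nabla\ell\,\nabla\ell^\top$ and $\nabla^2\ell$. The resulting score is label-splitting and valid on $\mathcal N_{H,k}(R)$. Theorem 1 gives (ii).

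**Step 4: comparison with random pruning.** Since $\mathbb E[Y\mid X]=s(f^\circ(X))$, equation (1) gives, for every $r$,
$$\int_{A_r}\nabla\ell\,d\mu=0,\qquad\int_{A_r}\nabla\ell\,\nabla\ell^\top d\mu=\int_{A_r}\nabla^2\ell\,d\mu=\Sigma_r ,$$
where
$$\Sigma_r=r\big(\Sigma+\delta(1-r)\Gamma\big),\qquad\Gamma=\int(\lambda-P)\,s'(f^\circ)JJ^\top d\mu_X .$$

The empirical score threshold tends to $r$, and the gradient integrates to zero below every threshold. By (T6), the sum of the retained gradients, divided by $\sqrt n$, converges in law to $N(0,\Sigma_r)$.

After applying a symmetry, the fitted parameter $\hat w_n$ tends to the interior point $w^\circ$. The retained Hessian sum, divided by $n$, then tends to $\Sigma_r\succ0$ uniformly on the segment between these two points. Expanding the first-order condition gives
$$\sqrt n\,(\hat w_n-w^\circ)\Rightarrow\Xi\sim N(0,\Sigma_r^{-1}).$$
The risk has zero gradient and Hessian $\Sigma$ at $w^\circ$. Hence $m\cdot\mathrm{gap}_n\Rightarrow\frac r2\,\Xi^\top\Sigma\,\Xi$. The mean of this limit is $u(\delta(1-r))$, where
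$$u(t)=\tfrac12\operatorname{tr}\big(\Sigma(\Sigma+t\Gamma)^{-1}\big).$$
The same calculation for $m$ unpruned examples gives the mean $u(0)=P/2$ for random pruning. Finally,
$$u'(0)=-\tfrac12\operatorname{tr}(\Sigma^{-1}\Gamma)=-\tfrac12\mathrm{Var}(\lambda)<0 .$$
If $\delta$ is chosen small enough in Step 3, then $u(t)<P/2$ for all $t\in(0,\delta]$. This proves (i) at every level. ∎

## B Technical results

**(T1)** (Leshno et al., 1993.) The functions $\max(u\cdot x+b,0)$ span a dense subspace of $C(\mathcal X)$.

**(T2)** (Łojasiewicz, 1959.) Let $\Phi$ be real-analytic on $\mathbb R^P$, with nonempty zero set $Z$. For each compact set there are $c>0$ and an integer $N\ge1$ such that $|\Phi|\ge c\,\mathrm{dist}(\cdot,Z)^N$ on that set.

**(T3)** (Sussmann, 1992.) Let $\varphi_1,\dots,\varphi_J$ be nonconstant affine functions on $\mathbb R^d$, no two equal up to sign. Then $1,\tanh\varphi_1,\dots,\tanh\varphi_J$ are linearly independent.

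**(T4)** (Rückert's basis theorem and Krull's intersection theorem; see Ruiz, 1993.) The real-analytic germs at a point form a Noetherian local ring. If $\mathfrak m$ is its maximal ideal, then $\bigcap_i(I+\mathfrak m^i)=I$ for every ideal $I$.

**(T5)** (Fefferman, 1994.) For each fully connected tanh architecture there is a Lebesgue-null set $\mathcal E$ of parameters with the following property. Two parameters outside $\mathcal E$ that give the same function differ only by permutations and sign changes of hidden neurons. Fefferman applies tanh to the output as well, which makes no difference because tanh is injective.

**(T6)** (van der Vaart, 1998, Chapter 19, in particular Lemma 19.24.) For bounded measurable $\varphi$, the class $\{\varphi\mathbf 1_{\{g\le t\}}:t\in\mathbb R\}$ is Donsker. Consequently, if $g$ has a continuous distribution and $t_n\to t$ in probability, then the centred empirical process at $\varphi\mathbf 1_{\{g\le t_n\}}$ differs from its value at $\varphi\mathbf 1_{\{g\le t\}}$ by $o_P(1)$.
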